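\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}

\title{Sharp High-Energy Limits of Phase Sensing\\ over a Dephasing Channel with Thermal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random dephasing puts a floor under the error with which the phase of an optical link can be sensed, and the photon cost of sensing depends on how fast this floor is approached. For coherent states with $N_s$ photons, von Mises dephasing and thermal noise, Mitsiou and Krikidis enclosed the quantum and heterodyne Cram\'er--Rao bounds (CRBs) in intervals of width proportional to $1/N_s$. We give closed-form intervals that lie strictly inside theirs at every photon number and have width $O(N_s^{-2})$. We then optimize the probe under a mean photon constraint. The phases are independent between channel uses and follow any smooth, strictly positive one-parameter family of densities with nonzero Fisher information (FI). We expand the largest quantum FI (QFI) per use as $N_s\to\infty$, both for one use and for arbitrarily many adaptive uses. With fixed nonzero loss or thermal noise, we obtain the exact $N_s^{-1}$ and $N_s^{-3/2}$ terms, with remainder $O(N_s^{-2})$. With neither, we obtain the exact $N_s^{-2}$ term. To these orders, the many-use limit is reached without adaptivity or ancillas. For the mean phase, entanglement between uses gives a strict gain at all sufficiently large photon numbers.
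\end{abstract}

\section{Introduction}
A receiver that decodes information from the optical phase must first learn the phase of the link. In quantum integrated sensing and communication, the photons spent on this task are taken from the budget available for data. It is therefore important to know how many photons a given sensing accuracy requires.

When the phase fluctuates from one channel use to the next, even a perfect measurement returns only a random sample of it. The error per use then has a positive floor, and many different probes and receivers approach that same floor at high energy. They are distinguished by their distance from it. This paper determines that distance.

\subsection{Literature review}
Mitsiou and Krikidis \cite{MK} studied coherent states over a von Mises dephasing channel with concentration $\kappa$, transmissivity $\eta$ and $N_a$ thermal photons. With $A_1=I_1(\kappa)/I_0(\kappa)$, they proved that the quantum CRB of the mean phase satisfies
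\begin{equation}
\frac{2N_a+1}{4\eta N_s}\le C_{\rm Q}-\frac1{\kappa A_1}\le\frac{2N_a+1}{4\eta N_sA_1^2},
\label{eq:MK}
\end{equation}
and that the heterodyne CRB exceeds the same floor by at most $(N_a+1)/(2\eta N_sA_1^2)$. Without an energy constraint, adaptive estimation of a dephasing channel was reduced in \cite{HLW} to classical estimation of its phase density. Energy-constrained discrimination was treated by semidefinite programming in \cite{HLSW}. Bounds that add a classical and a quantum variance, like the left side of \eqref{eq:MK}, were obtained for Gaussian dephasing in \cite{Escher,Mac}, and for adaptive protocols with hidden classical noise in \cite{RKC}. A deterministic phase under loss and thermal noise was considered in \cite{Gag}.

The closest precursors of our probe optimization are \cite{KD,KCD}. They treat one use of a channel with weak Gaussian dephasing at fixed total particle number. A semiclassical expansion turns the problem into that of a one-dimensional ground state, to which loss adds a Coulomb potential. Our single-mode probes are the ones this picture suggests. In addition, the Airy constant that appears below is known from noiseless estimation of a uniformly random phase \cite{BPR,BHZW}. A two-term law $1/(4\bar n)+1/(2\bar n^{3/2})$ was found in \cite{BWZ} for the least phase variance of one fixed receiver, the heterodyne detector.

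\subsection{Motivation \& Contribution}
The bounds \eqref{eq:MK} leave the coefficient of $1/N_s$ open, so they do not decide whether heterodyne detection wastes photons. They also do not cover other probes. The other works above do not give matching energy-constrained bounds for non-Gaussian dephasing with thermal noise. Our contributions are as follows.
\begin{itemize}
\item In the model of \cite{MK}, we strictly improve both sides of the quantum and heterodyne CRB intervals. The new bounds give the exact $1/N_s$ terms. Asymptotically, the heterodyne excess over the floor is $(2N_a+2)/(2N_a+1)$ times the quantum one.
\item When loss or thermal noise is present, we extend the new lower CRB bound to all adaptive protocols, at every photon number.
\item Our main result, Theorem~\ref{thm:main}, gives the high-energy expansion of the optimal QFI for one use and for arbitrarily many adaptive uses. It holds for independent phases drawn from any smooth positive family with nonzero FI, at fixed $\eta$ and $N_a$.
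\item For the mean phase, we deduce that the optimal QFI is strictly superadditive at large $N_s$, and we find the leading term of the gain.
\end{itemize}

The proofs build on three known ideas. These are Bayesian CRBs with a free weight function \cite{GL,Tsang}, optimization over purifications \cite{FI,DM}, and the use of spin squeezing to attain many-use limits \cite{UK,ZJ}. The main new ingredient is an explicit purification that depends nonlinearly on the variable conjugate to the random phase.

\section*{Structure of the paper}
Section II sets up the model. Section III treats coherent states, and Section IV treats arbitrary protocols. Section V converts the results into photon requirements, Section VI evaluates them, and Section VII concludes. Proofs are collected in the appendices.

\section{System model}
Fix $\eta\in(0,1]$ and $N_a\ge0$. Let $\mathcal L$ be the Gaussian channel that maps a coherent state $|\alpha\rangle$ to a thermal state with $N_a$ photons displaced by $\sqrt\eta\alpha$. With $U_\phi=\e^{j\phi\hat n}$, where $\hat n$ is the photon number operator, one use of the link is
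\begin{equation}
\rho\longmapsto\int_{-\pi}^{\pi}p_\theta(\phi)\,U_\phi\mathcal L(\rho)U_\phi^\dagger\,d\phi .
\end{equation}
The random phase $\Phi\sim p_\theta$ is drawn independently at each use. We measure the Gaussian noise by
\begin{equation}
c=\frac{2N_a+1-\eta}{\eta},
\end{equation}
which vanishes only when $\eta=1$ and $N_a=0$.

Throughout, $p_\theta(\phi)$ is strictly positive, $2\pi$-periodic in $\phi$, and $C^\infty$ in $(\theta,\phi)$. Estimation of the real parameter $\theta$ is local. At the operating point we write $p=p_\theta$ and $u=\partial_\theta\log p_\theta$. With $u'=du/d\phi$ and expectations over $\Phi\sim p$, let
\begin{equation}
\begin{aligned}
J&=\E[u^2],& K&=\E[u'^2],\\
\mu&=\E[u'],& V&=K-\mu^2 .
\end{aligned}
\end{equation}
We assume $J>0$. Then $V>0$, because a periodic function with constant derivative and zero mean vanishes. We also put $\partial^*v=-(pv)'/p$, so that
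\begin{equation}
\E[f\,\partial^*v]=\E[f'v]
\label{eq:parts}
\end{equation}
for smooth periodic $f$ and $v$.

The \emph{mean-phase problem} is $\theta=\Delta$ with $p_\Delta(\phi)=p_0(\phi-\Delta)$. There $u=\partial^*1$, so $\mu=J$. In this case $K$ is the classical rate at which added Gaussian noise reduces the FI, as in \cite{Villani}. For the von Mises density $p_0\propto\e^{\kappa\cos\phi}$ with $\kappa>0$, we have $u=\kappa\sin(\phi-\Delta)$ and
\begin{equation}
J=\kappa A_1,\qquad K=\kappa^2-J,\qquad V=K-J^2.
\end{equation}

We use the variational form of the QFI \cite{BC}. It is the least constant $I$ such that
\begin{equation}
(\partial_\theta\langle X\rangle)^2\le I\,\Var(X)
\label{eq:var}
\end{equation}
for all bounded self-adjoint $X$. The classical FI has the same description with bounded statistics $X$, and the FI of any measurement is at most the QFI.

\section{CRB Analysis of Coherent States}
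In this section we consider the setting of \cite{MK}: a known symbol $|\pm\sqrt{N_s}\rangle$ with $N_s>0$ is used to estimate the mean of a von Mises phase. The reciprocals of the QFI and of the heterodyne FI are denoted by $C_{\rm Q}$ and $C_{\rm het}$. For a deterministic phase, the QFI \cite{Pinel} and the heterodyne FI would be
\begin{equation}
F_{\rm Q}=\frac{4\eta N_s}{2N_a+1},\qquad F_{\rm het}=\frac{4\eta N_s}{2N_a+2}.
\end{equation}
Below, $(C,F)$ stands for either $(C_{\rm Q},F_{\rm Q})$ or $(C_{\rm het},F_{\rm het})$.

\begin{proposition}[Weighted information bound]
\label{prop:low}
Let $W=2J-(1+J)V$. Then $W>0$, $V^2\le JW$, and
\begin{equation}
C\ge C_{\rm L}(F):=\frac1F+\left[J-\frac{V^2}{FV+W}\right]^{-1}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

\begin{proposition}[Cubic-moment bound]
\label{prop:up}
Let $\sigma=A_1/\kappa$. Then
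\begin{equation}
C\le C_{\rm U}(F):=\frac1J+\frac1{FA_1^2}\left[1-\frac{\sigma^2F^2}{\sigma F^2+3F+2}\right].
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

Together, the two propositions give
\[
\frac1J+\frac1F<C_{\rm L}(F)\le C\le C_{\rm U}(F)<\frac1J+\frac1{FA_1^2}.
\]
Hence all four CRB bounds of \cite{MK} are strictly improved, for all parameter values. Expanding in $1/F$ and using $1+V/J^2=K/J^2=(1-\sigma)/A_1^2$, we see that the new bounds agree to first order.

\begin{corollary}
\label{cor:coh}
For fixed $\kappa,\eta,N_a$ and $N_s\to\infty$,
\begin{equation}
C=\frac1J+\frac{K}{J^2F}+O(N_s^{-2}).
\end{equation}
In particular,
\[
\frac{C_{\rm het}-1/J}{C_{\rm Q}-1/J}\longrightarrow\frac{2N_a+2}{2N_a+1}.
\]
\end{corollary}

Since $1<K/J^2<A_1^{-2}$, neither side of \eqref{eq:MK} has the exact coefficient.

\section{Quantum Fisher Information of Arbitrary Protocols}
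We return to a general family $p_\theta$. A protocol with $M$ uses starts from any state of a probe mode and an ancilla. Between uses it applies arbitrary $\theta$-independent channels, which may include measurements and feedback. We require the mean photon numbers of the $M$ channel inputs, at the operating point, to sum to at most $MN_s$. The ancilla is unconstrained.

Let $\cJ_M(N_s)$ be the supremum of the QFI of the final state divided by $M$, and let $\cJ_\infty=\sup_M\cJ_M$. Repeating a single-use protocol shows that $\cJ_1\le\cJ_M\le\cJ_\infty$. We first give a bound that holds at every energy.

\begin{proposition}[Adaptive information bound]
\label{prop:adapt}
Let $c>0$ and
\[
F_{\rm ad}=\frac{4N_s}{c}+\frac{4N_a(N_a+1)}{c^2\eta^2}.
\]
For every $N_s>0$ and every smooth real periodic $v$,
\begin{equation}
\cJ_\infty(N_s)\le\E[(u-\partial^*v)^2]+F_{\rm ad}\,\E[v^2].
\label{eq:adapt}
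\end{equation}
For the von Mises mean phase, $1/\cJ_\infty(N_s)\ge C_{\rm L}(F_{\rm ad})$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:adapt}.
\end{IEEEproof}

A finer choice of purification, together with matching probes, gives the main result. Let $-z_{\rm A}=-2.338\ldots$ be the first zero of the Airy function $\Ai$.

\begin{theorem}[High-energy sensing limit]
\label{thm:main}
Fix $\eta$, $N_a$ and a smooth positive family $p_\theta$ with $J>0$, and let $N_s\to\infty$. If $c>0$, then
\begin{align}
\cJ_1&=J-\frac{cK}{4N_s}-\frac{\sqrt c\,K}{2N_s^{3/2}}+O(N_s^{-2}),\label{eq:one}\\
\cJ_\infty&=J-\frac{cK}{4N_s}-\frac{\sqrt{cKV}}{2N_s^{3/2}}+O(N_s^{-2}).\label{eq:many}
\end{align}
If $c=0$, then
\begin{align}
\cJ_1&=J-\frac{4z_{\rm A}^3}{27}\,\frac{K}{N_s^2}+o(N_s^{-2}),\label{eq:one0}\\
\cJ_\infty&=J-\frac{4z_{\rm A}^3}{27}\,\frac{V}{N_s^2}+o(N_s^{-2}).\label{eq:many0}
\end{align}
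All four expansions are attained by nonadaptive probes without ancillas, followed by a canonical phase measurement of each output mode.
\end{theorem}
\begin{IEEEproof}
The upper bounds are proved in Appendix~\ref{app:conv} and the lower bounds in Appendix~\ref{app:ach}.
\end{IEEEproof}

\begin{corollary}
If $\mu\ne0$, as in every mean-phase problem, then $\cJ_\infty(N_s)>\cJ_1(N_s)$ for all sufficiently large $N_s$. If $\mu=0$, as for the concentration $\kappa$ of a von Mises phase, the two expansions in each case coincide.
\end{corollary}

For $c>0$, the $1/N_s$ term is the same for every number of uses, and the gain appears in the next term. For $c=0$, the leading deficit itself is multiplied by $V/K$. Product probes cannot give this gain. Indeed, their QFI per use equals that of a single use in which one factor is chosen at random and the choice is stored in the ancilla. We also note that, for the mean phase, the probes and the measurement of Appendix~\ref{app:ach} do not depend on $\Delta$.

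\section{Closed-Form Photon Requirements}
Consider the von Mises mean phase with $c>0$, and suppose that the CRB per use must be within $\varepsilon$ of the floor $1/J$. By Propositions~\ref{prop:low} and~\ref{prop:adapt}, the required photon number diverges as $\varepsilon\to0$. Corollary~\ref{cor:coh} and Theorem~\ref{thm:main} then show that it is asymptotic to $\nu K/(4\eta J^2\varepsilon)$, where
\begin{equation}
\nu=\begin{cases}
2N_a+2,&\text{coherent probe, heterodyne},\\
2N_a+1,&\text{coherent probe, best receiver},\\
2N_a+1-\eta,&\text{best adaptive protocol}.
\end{cases}
\label{eq:nu}
\end{equation}
Thus, for coherent probes, a better receiver asymptotically saves at most half of the pilot photons. Changing the probe saves a further fraction $\eta/(2N_a+1)$ of the remaining photons.

\section{Numerical Results}
We evaluate the closed forms at $\eta=0.8$, $N_a=2$ and $\kappa=2$, values also used in \cite{MK}. Here $J\approx1.396$, $K\approx2.604$ and $V\approx0.657$. Table~\ref{tab} lists intervals for the normalized excess $F_{\rm Q}(C_{\rm Q}-1/J)$, whose limit is $K/J^2\approx1.337$. The factors in \eqref{eq:nu} are $6$, $5$ and $4.2$. Passing from one use to many multiplies the $N_s^{-3/2}$ term by $\sqrt{V/K}\approx0.50$.

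\begin{table}[h]
\centering
\caption{Intervals for $F_{\rm Q}(C_{\rm Q}-1/J)$}
\label{tab}
\begin{tabular}{rcc}
\toprule
$N_s$&From \eqref{eq:MK}&Propositions~\ref{prop:low} and~\ref{prop:up}\\
\midrule
10&$[1,\ 2.054]$&$[1.277,\ 1.766]$\\
100&$[1,\ 2.054]$&$[1.330,\ 1.423]$\\
1000&$[1,\ 2.054]$&$[1.336,\ 1.347]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined how fast the dephasing floor is approached by coherent probes under von Mises dephasing, and by optimal probes under any smooth positive phase density. Heterodyne detection reaches the floor with an excess that is larger than the quantum one by an explicit factor. For optimal probes, one use and many uses differ, to the orders computed, through the replacement of one factor $K$ by $V$. Our expansions hold for fixed channel parameters. They do not cover the crossover in which $c$ tends to zero with $N_s$, and they do not determine the last displayed term for a fixed number of uses $1<M<\infty$. These questions remain for future work.

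\appendices
\section{Proof of Proposition~\ref{prop:low}}
\label{app:low}
By phase covariance, take $\Delta=0$ and the symbol $|\sqrt{N_s}\rangle$. Let $X$ be a bounded observable, or a bounded function of the heterodyne outcome, and let $q(\phi)$ be its mean given $\Phi=\phi$. Applying \eqref{eq:var} to a deterministic phase gives $q'(\phi)^2\le F\Var(X\mid\phi)$. By the law of total variance,
\[
\Var(X)\ge\Var(q)+\E[q'^2]/F .
\]
For any smooth real periodic $v$, \eqref{eq:parts} gives
\[
\partial_\Delta\langle X\rangle=\E[uq]=\E[(u-\partial^*v)(q-\E q)]+\E[vq'].
\]
The Cauchy--Schwarz inequality and \eqref{eq:var} now yield
\begin{equation}
1/C\le R_F(v):=\E[(u-\partial^*v)^2]+F\,\E[v^2].
\end{equation}

Let $w=u'-J$. Then $\E w=0$ and $\E[w^2]=\E[u\,\partial^*w]=V$. We claim that $\E[(\partial^*w)^2]=W$. Since $(\partial^*w)'=u'w+\partial^*w'$ and $w'=-u$, \eqref{eq:parts} gives
\[
\E[(\partial^*w)^2]=\E[u'w^2]+J=\E[u'^3]-2JK+J^3+J.
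\]
Moreover, $u'^2=\kappa^2-u^2$ and $\E[u^2u']=\E[(uu')']=K-J$. Hence $\E[u'^3]=\kappa^2J-K+J$, and the claim follows from $\kappa^2=K+J$. Cauchy--Schwarz then gives $0<V^2\le JW$.

For $v=s+rw$ with real $s$ and $r$,
\[
R_F(v)=(1-s)^2J-2(1-s)rV+r^2(FV+W)+Fs^2 .
\]
The minimum over $r$ is $(1-s)^2[J-V^2/(FV+W)]+Fs^2$, and the bracket is positive. Minimizing over $s$ gives $1/C_{\rm L}(F)$.

\section{Proof of Proposition~\ref{prop:up}}
\label{app:up}
Again take $\Delta=0$ and the symbol $|\sqrt{N_s}\rangle$, and put $t=1/F$. Scale the complex field by $1/\sqrt{\eta N_s}$ and call its two quadratures $y_1,y_2$. Given $\phi$, the Wigner function in the quantum case and the outcome density in the heterodyne case are both Gaussian, with mean $(\cos\phi,\sin\phi)$ and covariance $t\mathbf I_2$. In the quantum case $[\hat y_1,\hat y_2]=j\hbar$ with $\hbar=2t/(2N_a+1)\le2t$. In the heterodyne case we set $\hbar=0$.

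Consider
\[
f=y_2-\lambda g,\qquad g=y_2(y_1^2+y_2^2-1-4t),
\]
and let $X$ be the Weyl-ordered operator of $f$, or the statistic $f$. Inequality \eqref{eq:var} extends to $X$ by truncation. In the quantum case this is because $X$ is banded in the Fock basis with polynomially growing entries, while the entries of the state and of its derivative decay faster than any power. In the heterodyne case the score is bounded and all moments are finite.

Since $\E[g\mid\phi]=0$, the mean of $X$ is $A_1\sin\Delta$, with derivative $A_1$ at zero. For a cubic $f$, the Moyal product formula \cite{Folland} terminates, and $X^2$ has Weyl symbol
\[
f^2-\tfrac{\hbar^2}{4}\det\nabla^2f=f^2+\lambda^2\hbar^2(y_1^2-3y_2^2).
\]
Given $\phi$, the Hermite expansion of polynomials reads
\[
\E[f_1f_2]=\sum_{i\ge0}\frac{t^i}{i!}\langle\E\nabla^if_1,\E\nabla^if_2\rangle .
\]
Here $\E\nabla g=2\sin\phi\,(\cos\phi,\sin\phi)$, $|\E\nabla^2g|^2=8+32\sin^2\phi$ and $|\nabla^3g|^2=48$. Also,
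\[
\E[\sin^2\Phi]=\sigma=\tfrac12[1-I_2(\kappa)/I_0(\kappa)]\le\tfrac12 .
\]
Averaging over $\Phi$ gives $\Var(X)=\sigma+t-4\lambda t\sigma+\lambda^2Q$, where
\[
Q=4t\sigma+(4+16\sigma)t^2+8t^3+\hbar^2(1-4\sigma-2t).
\]
This expression is affine in $\hbar^2\in[0,4t^2]$. At both endpoints it is at most $4t(\sigma+3t+2t^2)$. Choosing $\lambda=\sigma/[2(\sigma+3t+2t^2)]$, we obtain
\[
A_1^2C\le\Var(X)\le\sigma+t-\frac{t\sigma^2}{\sigma+3t+2t^2}.
\]
Since $\sigma/A_1^2=1/J$, this is the stated bound.

\section{Proof of Proposition~\ref{prop:adapt}}
\label{app:adapt}
\subsection{A dilation of the channel}
The channel $\mathcal L$ is a pure loss of transmissivity $\tau=\eta/G$ followed by a quantum-limited amplifier of gain $G=N_a+1$; see \cite{Gag}. Its Kraus operators are indexed by $\omega=(l,k)$, the numbers of lost and added photons. They map $|n\rangle$ to $\sqrt{\pi_n(\omega)}\,|n-l+k\rangle$, where, with $m=n-l$,
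\begin{equation}
\pi_n(\omega)=\binom nl\tau^m(1-\tau)^l\binom{m+k}{k}\frac{N_a^k}{G^{m+k+1}} .
\label{eq:pi}
\end{equation}
We write $\E_n$ for expectation over $\omega\sim\pi_n$. Under $\pi_n$, $m$ is binomial. Given $m$, the variable $k$ is a sum of $m+1$ independent geometric variables with mean $N_a$ and variance $N_aG$. For $c>0$, put
\[
y(\omega)=\frac{(2N_a+1)l+k-N_a}{c\eta},\qquad \xi=n-y(\omega).
\]
Then $c\eta\,\xi=G(m-n\tau)-[k-(m+1)N_a]$, and the two terms are centered and uncorrelated. Therefore
\begin{equation}
\E_n\xi=0,\qquad\E_n\xi^2=\frac nc+\frac{N_aG}{c^2\eta^2}.
\label{eq:xi}
\end{equation}

Let $e_n(\phi)=\sqrt{p(\phi)}\,\e^{jn\phi}\in L^2(-\pi,\pi)$. Since $\mathcal L$ commutes with phase rotations, the isometry
\[
S|n\rangle=\sum_\omega\sqrt{\pi_n(\omega)}\,|n-l+k\rangle\otimes|\omega\rangle\otimes e_n
\]
dilates the link at the operating point. The last two factors form the environment. For nearby $\theta$, a dilation is $S_\theta=\sqrt{p_\theta/p}\,S$. It is differentiable in operator norm, with derivative $uS/2$.

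\subsection{Two lemmas}
The first lemma is an energy-constrained form of the purification bound of \cite{FI,DM}; see also \cite{RKC}. We include a proof because our operators are unbounded.

\begin{lemma}
\label{lem:pur}
For each $\omega$, let $h_\omega$ be a symmetric operator on the smooth periodic functions, and define
\[
\alpha_n=\E_n\|(u+2jh_\omega)e_n\|^2,\qquad\beta_n=\E_n\langle e_n,h_\omega e_n\rangle .
\]
Suppose that $\alpha_n\le\ell(n)$ for all $n\ge0$, where $\ell$ is affine and nondecreasing. Then $\cJ_1(N_s)\le\ell(N_s)$. If also $\beta_n=0$ for all $n\ge0$, then $\cJ_\infty(N_s)\le\ell(N_s)$.
\end{lemma}
\begin{IEEEproof}
Define $H$ like $S$, with $h_\omega e_n$ in place of $e_n$, and let $D=uS+2jH$. The vectors $S|n\rangle$, $H|n\rangle$ and $D|n\rangle$ lie in the subspace where the output photon number plus $l-k$ equals $n$. These subspaces are mutually orthogonal. Hence $H$ and $D$ extend to all probe--ancilla vectors $\varphi$ of finite mean photon number, and $\|D\varphi\|^2\le\ell(\langle\hat n\rangle_\varphi)$ for unit $\varphi$. Since $\E u=0$, we also have $S^\dagger D|n\rangle=2j\beta_n|n\rangle$.

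If $X'$ is bounded, self-adjoint and acts trivially on the environment, then $\langle X'S\varphi,H\varphi\rangle$ is real. For $\varphi$ with finite photon support this follows from the symmetry of each $h_\omega$, and the general case follows by truncation.

Now purify the initial state and all intermediate operations of a protocol. Let $\varphi_i$ be the global vector just before use $i$. Let $T_i$ be the isometry describing everything after that use; it acts trivially on the environment of use $i$. The final vector is $\Psi=T_iS\varphi_i$ for each $i$, and its derivative is $\frac12\sum_iT_iuS\varphi_i$. For a bounded observable $X$ of the final system, the previous paragraph with $X'=T_i^\dagger XT_i$ gives
\[
\partial_\theta\langle X\rangle=\operatorname{Re}\Big\langle X\Psi,\sum_iT_iD\varphi_i\Big\rangle .
\]
Centering $X$ and using \eqref{eq:var}, the QFI is at most $\|\sum_iT_iD\varphi_i\|^2$. This proves the claim for $M=1$.

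For $i<i'$, the vector $T_iD\varphi_i$ lies in the range of $T_{i'}S$. If $S^\dagger D=0$, it is therefore orthogonal to $T_{i'}D\varphi_{i'}$. The QFI is then at most $\sum_i\|D\varphi_i\|^2\le M\ell(N_s)$.
\end{IEEEproof}

Let $P=-j\,d/d\phi$. For a smooth real periodic $w$ and a real $f$ of polynomial growth, define
\[
\Op(w,f)=\tfrac12[wf(P)+f(P)w].
\]
This operator is symmetric on the smooth periodic functions.

\begin{lemma}
\label{lem:op}
If $f\in C^2(\mathbb R)$ and $|f''(n+t)|\le\Lambda(1+|t|)$ for all real $t$, then
\[
\Op(w,f)e_n=\Big[f(n)w+\frac j2f'(n)\,\partial^*w\Big]e_n+r,
\]
where $\|r\|\le C_0\Lambda$ and $C_0$ depends only on $p$ and $w$.
\end{lemma}
\begin{IEEEproof}
For smooth $\chi$ we have $f(P)\e^{jn\phi}\chi=\e^{jn\phi}f(n+P)\chi$. For each Fourier index $i$, Taylor's theorem gives
\[
|f(n+i)-f(n)-if'(n)|\le\Lambda i^2(1+|i|).
\]
We apply this to $\chi=\sqrt p$ and $\chi=w\sqrt p$, whose Fourier coefficients decay faster than any power. The first-order term follows from $wP\sqrt p+P(w\sqrt p)=j(\partial^*w)\sqrt p$.
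\end{IEEEproof}

\subsection{Completion of the proof}
Take $h_\omega=\Op(v,f_\omega)$ with $f_\omega(t)=t-y(\omega)$. Lemma~\ref{lem:op} applies with $r=0$. Since $\E_n\xi=0$ and $\E[\partial^*v]=0$, we get $\beta_n=0$ and
\[
\alpha_n=\E[(u-\partial^*v)^2]+4\,\E_n[\xi^2]\,\E[v^2].
\]
Lemma~\ref{lem:pur} and \eqref{eq:xi} give \eqref{eq:adapt}. The von Mises statement follows from the minimization of $R_F$ in Appendix~\ref{app:low}.

\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}
\label{app:conv}
Write $N=N_s\ge1$ and $x=n/N$. Implied constants are independent of $n$ and $N$. We treat $\cJ_\star$ for $\star\in\{1,\infty\}$ together, with
\[
(w,K_\star)=\begin{cases}(u',K),&\star=1,\\(u'-\mu,V),&\star=\infty.\end{cases}
\]
In both cases $\E[w^2]=\E[u\,\partial^*w]=K_\star$.

\subsection{Removing a small bias}
For $\star=\infty$, Lemma~\ref{lem:pur} requires $\beta_n$ to vanish exactly. The next lemma lets us correct a small nonzero value.

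\begin{lemma}
\label{lem:bias}
Let $\beta_n$ be real with $|\beta_n|\le\varepsilon\sqrt{1+x}$ for $n\ge0$. There is a real sequence $b$ on $\mathbb Z$, of polynomial growth, such that for all $n\ge0$
\[
\langle e_n,b(P)e_n\rangle=\beta_n,\qquad\|b(P)e_n\|=O(\varepsilon\sqrt{1+x}).
\]
\end{lemma}
\begin{IEEEproof}
Let $q_i$ be the squared moduli of the coefficients of $\sqrt p$ in the orthonormal Fourier basis. The function
\[
\sum_iq_i\e^{jit}=\int_{-\pi}^{\pi}\sqrt{p(\phi+t)p(\phi)}\,d\phi
\]
is smooth, even and strictly positive. Its reciprocal therefore has real, rapidly decreasing Fourier coefficients $\gamma_i$, and $\gamma$ is the convolution inverse of $q$.

Set $\beta_n=0$ for $n<0$ and $b(n)=\sum_i\gamma_i\beta_{n+i}$. Then
\[
\langle e_n,b(P)e_n\rangle=\sum_iq_ib(n+i)=\beta_n,
\]
and $\|b(P)e_n\|^2=\sum_iq_ib(n+i)^2$. The bounds follow from $1+|n+i|/N\le(1+|n|/N)(1+|i|)$ and the decay of $q$ and $\gamma$.
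\end{IEEEproof}

\subsection{The case $c>0$}
Fix $z\in C^2(\mathbb R)$ such that $z,z',z''$ are bounded and
\[
z(x)=\frac{2(x-1)}{x+1}\qquad\text{for }x\ge0 .
\]
For $x\ge0$ this function satisfies
\begin{equation}
z^2+x(1-z)^2-2(1-z)=x-2,\qquad z'\ge2-x.
\label{eq:z}
\end{equation}
The identity follows from $(x+1)z=2(x-1)$. The inequality compares the convex function $z'=4/(x+1)^2$ with its tangent at $x=1$. Define
\[
g(t)=\frac14\sqrt{\frac{cK}{K_\star N}}\,z\Big(\frac tN\Big),\quad
a(t)=\frac{c}{4N}\Big[1-z\Big(\frac tN\Big)\Big],
\]
and, with $f_\omega(t)=a(t)(t-y(\omega))$, let
\[
h_\omega=\Op(w,g)+\Op(u',f_\omega).
\]

We have $g''=O(N^{-5/2})$ and
\[
f_\omega''(n+t)=2a'(n+t)+a''(n+t)(\xi+t).
\]
Thus Lemma~\ref{lem:op} applies to both terms with $\Lambda=O(N^{-2}+N^{-3}|\xi|)$. With \eqref{eq:xi}, it gives
\begin{equation}
\begin{aligned}
h_\omega e_n&=(A+\tfrac j2B)e_n+r,\\
\E_n\|r\|^2&=O\big((1+x)N^{-4}\big).
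\end{aligned}
\label{eq:AB}
\end{equation}
Here, with $g,a$ and their derivatives evaluated at $n$,
\[
A=gw+a\xi u',\qquad B=g'\,\partial^*w+(a+a'\xi)\,\partial^*u'.
\]

If $\star=\infty$, then $\E w=0$, so $\E_n\E[A]=0$. Also $\E[B]=0$ by \eqref{eq:parts}. Hence $\beta_n=O(N^{-2}\sqrt{1+x})$. We subtract the operator $b(P)$ of Lemma~\ref{lem:bias} from every $h_\omega$. This makes all $\beta_n$ zero and preserves \eqref{eq:AB}. If $\star=1$, no correction is needed.

In both cases $(u+2jh_\omega)e_n=(u-B+2jA)e_n+2jr$. The functions $A$ and $B$ are real, and \eqref{eq:xi} gives
\begin{align*}
\E_n\E[(u-B)^2]&=J-2K_\star g'-2Ka+O\big((1+x)N^{-2}\big),\\
4\,\E_n\E[A^2]&=4K_\star g^2+4Ka^2n/c+O(N^{-2}).
\end{align*}
Their sum is $O(1+x)$. By Cauchy--Schwarz, the terms involving $r$ therefore contribute $O((1+x)N^{-2})$ to $\alpha_n$. Substituting $g$ and $a$, we find
\begin{align*}
\alpha_n={}&J+\frac{cK}{4N}\big[z^2+x(1-z)^2-2(1-z)\big]\\
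&-\frac{\sqrt{cKK_\star}}{2N^{3/2}}\,z'+O\big((1+x)N^{-2}\big).
\end{align*}
By \eqref{eq:z}, there is a constant $C_1\ge0$ such that, for all $n\ge0$,
\[
\alpha_n\le J-(2-x)\left[\frac{cK}{4N}+\frac{\sqrt{cKK_\star}}{2N^{3/2}}\right]+\frac{C_1(1+x)}{N^2}.
\]
The right side is affine and nondecreasing in $n$. Lemma~\ref{lem:pur} lets us evaluate it at $x=1$, which proves the upper bounds in \eqref{eq:one} and \eqref{eq:many}.

\subsection{The case $c=0$}
Now only $\omega=(0,0)$ occurs. Fix $0<\zeta<z_{\rm A}$ and let $\lambda=2\zeta/3$; constants may depend on $\zeta$. The function $R=\Ai'/\Ai$ is smooth on $[-\zeta,\infty)$ and satisfies $R'(t)=t-R(t)^2$. As $t\to\infty$, $R(t)=-\sqrt t+O(1/t)$ \cite[Sec.~9.7]{NIST}. Hence $R'=O(t^{-1/2})$ and $R''=1-2RR'=O(1)$.

We can therefore choose $z\in C^2(\mathbb R)$, with bounded $z'$ and $z''$, such that $z(x)=-\frac\lambda2R(\lambda x-\zeta)$ for $x\ge0$. On this half-line,
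\[
4z^2-2z'=\lambda^2(\lambda x-\zeta)=\frac{4\zeta^3}{27}(2x-3).
\]
Take $g(t)=z(t/N)/N$ and $h=\Op(w,g)$. Lemma~\ref{lem:op} gives the first line of \eqref{eq:AB} with $A=gw$, $B=g'\partial^*w$ and $\|r\|=O(N^{-3})$. If $\star=\infty$, then $\beta_n=O(N^{-3})$, and we remove it by Lemma~\ref{lem:bias}. In either case $\|r\|=O(N^{-3}\sqrt{1+x})$. Since $\E[B^2]=O(N^{-4})$, the same computation as before gives
\[
\alpha_n\le J+\frac{4\zeta^3K_\star}{27N^2}(2x-3)+\frac{C_1(1+x)}{N^3}.
\]
By Lemma~\ref{lem:pur}, $\liminf_{N\to\infty}N^2(J-\cJ_\star)\ge4\zeta^3K_\star/27$. Letting $\zeta\uparrow z_{\rm A}$ proves the upper bounds in \eqref{eq:one0} and \eqref{eq:many0}.

\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}
\label{app:ach}
\subsection{Reduction to one mode}
The canonical phase measurement has elements
\[
\sum_{n,n'}\e^{j(n-n')t}|n\rangle\langle n'|\,\frac{dt}{2\pi}.
\]
Let $\Pi(dt)$ be their images under the adjoint of $\mathcal L$. By phase covariance, measuring $M$ outputs of the link gives the angles $\Phi_i+\epsilon_i$ modulo $2\pi$. The errors $\epsilon_i\in[-\pi,\pi)$ are distributed as the outcomes of $\Pi^{\otimes M}$ on the probe. They are independent of the phases, and their law does not depend on $\theta$.

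Let $\psi=\sum_n\psi_n|n\rangle$ be a unit vector with finitely many nonzero coefficients, all real, and with mean photon number less than $N$. We write $\E_\psi$ for expectation in one use with this probe. Define
\[
\delta=u(\Phi+\epsilon)-u(\Phi),\qquad\bar u(t)=\E[u(\Phi+t)],
\]
so that $\E[\delta\mid\epsilon]=\bar u(\epsilon)$, $\bar u(0)=0$ and $\bar u'(0)=\mu$. Let $\bar\delta=\E_\psi\delta$ and
\[
Y=\int(\bar u(t)-\bar\delta)\,\Pi(dt).
\]
The operator $Y$ is bounded and self-adjoint, and $\langle\psi,Y\psi\rangle=0$.

\begin{lemma}
\label{lem:sq}
Nonadaptive probes without ancillas, measured in this way, give
\[
\cJ_1\ge J-\E_\psi\delta^2,\qquad\cJ_\infty\ge J-\E_\psi\delta^2+\|Y\psi\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
For any $M$-mode probe, let $T=\sum_iu(\Phi_i+\epsilon_i)$ and $Z=\sum_iu(\Phi_i)$, with $u$ held fixed. Then $\partial_\theta\E T=\Cov(T,Z)$ and $\Var Z=MJ$. By \eqref{eq:var}, the FI of the outcomes is at least
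\[
2\Cov(T,Z)-\Var T=MJ-\Var(T-Z).
\]
Since $T-Z=\sum_i\delta_i$ and the phases are independent,
\begin{equation}
\Var(T-Z)\le\sum_i\E(\delta_i-\bar\delta)^2+\sum_{i\ne i'}\langle Y_iY_{i'}\rangle .
\label{eq:TZ}
\end{equation}
Taking $M=1$ and the probe $\psi$ proves the first claim.

For the second, assume $Y\psi\ne0$. Truncate $Y\psi$ at a photon number beyond the support of $\psi$, and write the result as $s\chi$ with $s>0$ and $\|\chi\|=1$. Then $\chi\perp\psi$, $\langle\chi,Y\psi\rangle=s$, and $s$ can be made arbitrarily close to $\|Y\psi\|$. The compression of $Y$ to the span of $\psi$ and $\chi$ has the form
\[
\widetilde Y=s\big(|\chi\rangle\langle\psi|+|\psi\rangle\langle\chi|\big)+s'|\chi\rangle\langle\chi| .
\]
Let $|D_k\rangle$ be the normalized symmetric state with $k$ factors $\chi$ and $M-k$ factors $\psi$. For a fixed, finitely supported unit sequence $\gamma$, use the probe $\Psi_M=\sum_k\gamma_k|D_k\rangle$. As $M\to\infty$, its one-mode marginals converge to $|\psi\rangle\langle\psi|$ within a fixed two-dimensional space. In particular, the energy constraint holds for large $M$. Moreover,
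\begin{align*}
\sum_i\widetilde Y_i|D_k\rangle={}&s\sqrt{(k+1)(M-k)}\,|D_{k+1}\rangle\\
&+s\sqrt{k(M-k+1)}\,|D_{k-1}\rangle+s'k|D_k\rangle .
\end{align*}
The last sum in \eqref{eq:TZ} equals $\|\sum_i\widetilde Y_i\Psi_M\|^2-M\langle\widetilde Y_1^2\rangle$. Hence the right side of \eqref{eq:TZ}, divided by $M$, converges to
\[
\Var_\psi(\delta)+s^2\|(\hat b+\hat b^\dagger)\gamma\|^2-s^2,
\]
where $\hat b$ is the annihilation operator on sequences. Truncated squeezed vacua make $\|(\hat b+\hat b^\dagger)\gamma\|$ arbitrarily small, which proves the claim.
\end{IEEEproof}

To evaluate these bounds, we use the Kraus operators of Appendix~\ref{app:adapt}. For integers $r\ge0$ they give
\begin{equation}
\begin{aligned}
\E_\psi\e^{jr\epsilon}&=\sum_{n\ge r}\psi_n\psi_{n-r}\,t_{n,r},\\
t_{n,r}&=\sum_\omega\sqrt{\pi_n(\omega)\pi_{n-r}(\omega)} .
\end{aligned}
\label{eq:mom}
\end{equation}
These moments are real, so $\epsilon$ is symmetric. Put
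\[
d_1=2\,\E_\psi[1-\cos\epsilon],\qquad d_2=\E_\psi[(1-\cos\epsilon)^2].
\]
Then $\E_\psi\epsilon^4=O(d_2)$ and $\E_\psi\epsilon^2=d_1+O(d_2)$. By Taylor's theorem, $\E[\delta^2\mid\epsilon]$ equals $K\epsilon^2$ plus a multiple of $\epsilon^3$ plus $O(\epsilon^4)$. By symmetry,
\begin{equation}
\E_\psi\delta^2=Kd_1+O(d_2),
\label{eq:d}
\end{equation}
uniformly in $\psi$.

\subsection{The case $c>0$}
\begin{lemma}
\label{lem:t}
For $r\in\{1,2\}$ and $n\to\infty$,
\[
t_{n,r}=1-\frac{cr^2}{8n}+O(n^{-2}).
\]
\end{lemma}
\begin{IEEEproof}
The support of $\pi_{n-r}$ is contained in that of $\pi_n$. Thus $\Lambda=\pi_{n-r}/\pi_n$ satisfies $\E_n\Lambda=1$ and $t_{n,r}=\E_n\sqrt\Lambda$. By \eqref{eq:pi}, $\Lambda=0$ if $m<r$, and otherwise
\[
\Lambda=\prod_{i=0}^{r-1}\frac{G(m-i)^2}{\tau(n-i)(m+k-i)}\le(G/\tau)^r .
\]
Define $s=(s_1,s_2)$ by $m=n\tau(1+s_1)$ and $m+k=n\eta(1+s_2)$. Near $(s,1/n)=0$, the product is a smooth function of $(s,1/n)$. Therefore
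\[
\Lambda-1=r(2s_1-s_2)+\Lambda_2+O(|s|^3+n^{-3/2}),
\]
where $\Lambda_2$ is a fixed quadratic form in $s$ plus a fixed multiple of $1/n$. Because $\Lambda$ is bounded, this estimate holds for all $s$.

The pair $(m,m+k)$ is a sum of $n$ independent copies of $(b,b(1+g))$ and one independent vector $(0,g)$. Here $b$ is Bernoulli with mean $\tau$, and $g$ is an independent geometric variable with mean $N_a$. Each copy has mean $(\tau,\eta)$ and finite moments of all orders. It follows that $\E_ns=O(1/n)$, that $\E_n|s|^i=O(n^{-i/2})$ for each fixed $i$, and that every cubic monomial in $s$ has mean $O(n^{-2})$. In addition,
\[
\Var\Big(\frac{2b}{\tau}-\frac{b(1+g)}{\eta}\Big)=\frac{G+N_a}{\eta}-1=c.
\]
Consequently, $X=\Lambda-1$ satisfies $\E_nX^2=cr^2/n+O(n^{-2})$, while $\E_nX^3$ and $\E_nX^4$ are $O(n^{-2})$. The lemma follows from
\[
\sqrt{1+X}=1+\tfrac12X-\tfrac18X^2+\tfrac1{16}X^3+O(X^4),
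\]
which holds uniformly for $X\ge-1$.
\end{IEEEproof}

Let $n_0=\lceil N\rceil-1$ and $L^2=\sqrt{K_\star/(cK)}\,N^{3/2}$. Choose
\[
\psi_n\propto\exp\Big[-\frac{(n-n_0)^2}{4L^2}\Big]\qquad\text{for }|n-n_0|\le n_0/2,
\]
and $\psi_n=0$ otherwise. The mean photon number is $n_0<N$. By Gaussian tail bounds and Poisson summation, the sums of a fixed-degree polynomial times a Gaussian that occur below equal the corresponding integrals, up to errors smaller than any power of $1/N$. To this accuracy, the photon number variance is $L^2$. Likewise, $\psi_n\psi_{n-r}$ is $\e^{-r^2/(8L^2)}$ times a Gaussian weight with mean $n_0+r/2$ and variance $L^2$.

Expand $1/n$ to third order about that mean. On the support of $\psi$, the remainder is $O(N^{-5})$ times the fourth power of the deviation. The weighted mean of $1/n$ is therefore $1/N+L^2/N^3+O(N^{-2})$. Lemma~\ref{lem:t} and \eqref{eq:mom} give, for $r=1,2$,
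\begin{align*}
\E_\psi\cos r\epsilon&=1-\tfrac12r^2d+O(N^{-2}),\\
d&=\frac c{4N}+\frac1{4L^2}+\frac{cL^2}{4N^3}.
\end{align*}
Thus $d_1=d+O(N^{-2})$, and
\[
d_2=\tfrac32-2\,\E_\psi\cos\epsilon+\tfrac12\E_\psi\cos2\epsilon=O(N^{-2}).
\]

Next, differentiate $\langle U_t\psi,YU_t\psi\rangle=\E_\psi\bar u(\epsilon+t)-\bar\delta$ at $t=0$. The derivative of the left side has modulus at most $2\|(\hat n-n_0)\psi\|\,\|Y\psi\|$. That of the right side is $\E_\psi\bar u'(\epsilon)=\mu+O(1/N)$, by the symmetry of $\epsilon$. Hence
\[
\|Y\psi\|^2\ge\frac{\mu^2}{4L^2}-O(N^{-5/2}).
\]
Lemma~\ref{lem:sq} and \eqref{eq:d} now give, for both values of $\star$,
\[
\cJ_\star\ge J-\frac{cK}{4N}-\frac{K_\star}{4L^2}-\frac{cKL^2}{4N^3}-O(N^{-2}).
\]
The two terms containing $L$ sum to $\sqrt{cKK_\star}/(2N^{3/2})$. This completes the proof of \eqref{eq:one} and \eqref{eq:many}.

\subsection{The case $c=0$}
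Fix a real $f\in C_c^\infty(0,\infty)$ with $\int f^2=1$ and $\int xf^2<1$. Take $\psi_n\propto f(n/N)$, and set $\psi_n=0$ for $n<0$. The energy constraint holds for large $N$. Since $\mathcal L$ is the identity, $t_{n,r}=1$, and Riemann sums give
\begin{align*}
d_1&=\sum_n(\psi_n-\psi_{n-1})^2=\frac{1+o(1)}{N^2}\int f'^2,\\
d_2&=\frac14\sum_n(\psi_{n+1}-2\psi_n+\psi_{n-1})^2=O(N^{-4}).
\end{align*}
Similarly, $Y_0=\int\sin t\,\Pi(dt)$ satisfies
\[
\|Y_0\psi\|^2=\frac14\sum_n(\psi_{n+1}-\psi_{n-1})^2=\frac{1+o(1)}{N^2}\int f'^2 .
\]
We have $\bar u(t)-\mu\sin t=O(t^2)$, and hence $\bar\delta=O(N^{-2})$. For any bounded real $q$, a projective dilation of $\Pi$ shows that $\|\int q\,d\Pi\,\psi\|^2\le\E_\psi q(\epsilon)^2$. Therefore $\|(Y-\mu Y_0)\psi\|=O(N^{-2})$. Lemma~\ref{lem:sq} and \eqref{eq:d} yield
\[
\limsup_{N\to\infty}N^2(J-\cJ_\star)\le K_\star\int f'^2 .
\]

It remains to choose $f$. Let $\lambda=2z_{\rm A}/3$, and let $f_0$ be $\Ai(\lambda x-z_{\rm A})$ normalized in $L^2(0,\infty)$. It satisfies $f_0(0)=0$ and $-f_0''+\lambda^3xf_0=\lambda^2z_{\rm A}f_0$. Multiplying this equation by $f_0$ and by $xf_0'$ and integrating gives
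\begin{align*}
\int f_0'^2+\lambda^3\int xf_0^2&=\lambda^2z_{\rm A},\\
\int f_0'^2-2\lambda^3\int xf_0^2&=-\lambda^2z_{\rm A}.
\end{align*}
Thus $\int xf_0^2=1$ and $\int f_0'^2=4z_{\rm A}^3/27$. Since $f_0$ vanishes at zero and decays rapidly, it is a limit of functions in $C_c^\infty(0,\infty)$ in the norm $[\int(f'^2+(1+x)f^2)]^{1/2}$. After normalization and an arbitrarily small rescaling of $x$, these functions satisfy $\int xf^2<1$. Hence $\int f'^2$ can be taken arbitrarily close to $4z_{\rm A}^3/27$, which completes the proof of \eqref{eq:one0} and \eqref{eq:many0}.

\begin{thebibliography}{99}
\bibitem{MK} N. A. Mitsiou and I. Krikidis, ``Quantum communication and phase sensing over a dephasing channel with thermal noise,'' arXiv:2611.07855, 2026.
\bibitem{HLW} Z. Huang, L. Lami, and M. M. Wilde, ``Exact quantum sensing limits for bosonic dephasing channels,'' \emph{PRX Quantum}, vol. 5, 020354, 2024.
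\bibitem{HLSW} Z. Huang, L. Lami, V. Singh, and M. M. Wilde, ``Efficiently computable strategies and limits for bosonic channel discrimination,'' arXiv:2603.19911, 2026.
\bibitem{Escher} B. M. Escher, L. Davidovich, N. Zagury, and R. L. de Matos Filho, ``Quantum metrological limits via a variational approach,'' \emph{Phys. Rev. Lett.}, vol. 109, 190404, 2012.
\bibitem{Mac} K. Macieszczak, ``Upper bounds on the quantum Fisher information in the presence of general dephasing,'' arXiv:1403.0955, 2014.
\bibitem{RKC} E. Roda-Salichs, J. Ko{\l}ody\'nski, and J. Calsamiglia, ``Ultimate limits for tracking stochastic signals with noisy quantum probes,'' arXiv:2612.37266, 2026.
\bibitem{Gag} C. N. Gagatsos, B. A. Bash, S. Guha, and A. Datta, ``Bounding the quantum limits of precision for phase estimation with loss and thermal noise,'' \emph{Phys. Rev. A}, vol. 96, 062306, 2017.
\bibitem{KD} S. I. Knysh and G. A. Durkin, ``Estimation of phase and diffusion: Combining quantum statistics and classical noise,'' arXiv:1307.0470, 2013.
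\bibitem{KCD} S. I. Knysh, E. H. Chen, and G. A. Durkin, ``True limits to precision via unique quantum probe,'' arXiv:1402.0495, 2014.
\bibitem{BPR} A. Bandilla, H. Paul, and H.-H. Ritze, ``Realistic quantum states of light with minimum phase uncertainty,'' \emph{Quantum Opt.}, vol. 3, p. 267, 1991.
\bibitem{BHZW} D. W. Berry, M. J. W. Hall, M. Zwierz, and H. M. Wiseman, ``Optimal Heisenberg-style bounds for the average performance of arbitrary phase estimates,'' arXiv:1209.3547, 2012.
\bibitem{BWZ} D. W. Berry, H. M. Wiseman, and Z.-X. Zhang, ``Heterodyne and adaptive phase measurements on states of fixed mean photon number,'' arXiv:quant-ph/9812023, 1998.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, pp. 59--79, 1995.
\bibitem{Tsang} M. Tsang, ``Physics-inspired forms of the Bayesian Cram\'er--Rao bound,'' \emph{Phys. Rev. A}, vol. 102, 062217, 2020.
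\bibitem{FI} A. Fujiwara and H. Imai, ``A fibre bundle over manifolds of quantum channels and its application to quantum statistics,'' \emph{J. Phys. A}, vol. 41, 255304, 2008.
\bibitem{DM} R. Demkowicz-Dobrza\'nski and L. Maccone, ``Using entanglement against noise in quantum metrology,'' \emph{Phys. Rev. Lett.}, vol. 113, 250801, 2014.
\bibitem{UK} D. Ulam-Orgikh and M. Kitagawa, ``Spin squeezing and decoherence limit in Ramsey spectroscopy,'' \emph{Phys. Rev. A}, vol. 64, 052106, 2001.
\bibitem{ZJ} S. Zhou and L. Jiang, ``Asymptotic theory of quantum channel estimation,'' \emph{PRX Quantum}, vol. 2, 010343, 2021.
\bibitem{Villani} C. Villani, ``A short proof of the `concavity of entropy power','' \emph{IEEE Trans. Inf. Theory}, vol. 46, pp. 1695--1696, 2000.
\bibitem{BC} S. L. Braunstein and C. M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.}, vol. 72, pp. 3439--3443, 1994.
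\bibitem{Pinel} O. Pinel, P. Jian, N. Treps, C. Fabre, and D. Braun, ``Quantum parameter estimation using general single-mode Gaussian states,'' \emph{Phys. Rev. A}, vol. 88, 040102(R), 2013.
\bibitem{Folland} G. B. Folland, \emph{Harmonic Analysis in Phase Space}. Princeton Univ. Press, 1989.
\bibitem{NIST} F. W. J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.
\end{thebibliography}

\end{document}
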